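# Online RL Is Easy If the Policies Between a Reference and the Optimum Have Linear Action Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online reinforcement learning (RL) in episodic Markov decision processes with $d$-dimensional features and horizon $H$. Polynomially many episodes are known to suffice when the action values of all policies are linear in the features. Exponentially many may be needed when only the optimal action values are linear. We show that it is enough for the features to represent the policies that lie *between* a known reference policy and an optimal one, that is, those that follow one of the two in every state. Under this assumption, the probability of reaching a state needs to be linear only if the reference policy makes a mistake there, and the learner is not told where this happens. Our (computationally inefficient) algorithm finds an $\varepsilon$-optimal policy in $\tilde O(d^7H^6/\varepsilon^2)$ episodes, for any number of actions, without a simulator or a coverage condition. It tolerates misspecification, and it also competes with the best member of a policy class for which the assumption happens to hold. Finally, we show that the policies in between cannot be left out. If only the reference and the optimal policy have linear action values, then no quasi-polynomial sample bound is possible, even when the reference policy is optimal in all but $d$ states of each stage.

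## 1 Introduction

A learner facing a large Markov decision process (MDP) has to generalize across states. A basic way to make this possible is to supply features in which action values are linear. Since every policy has its own action values, one must then decide *which* policies the features have to describe (Du et al., 2020).

The two extreme answers are understood. If only the optimal policy is described, learning can take exponentially many samples (Weisz et al., 2021; Wang et al., 2021). If all policies are described, polynomially many suffice. This was first shown with a simulator (Lattimore et al., 2020; Yin et al., 2022), and then under online access by Weisz, György and Szepesvári (2023), whose work is our starting point. They found that such an MDP is a linear MDP (Jin et al., 2020) apart from states where all actions are about equally good, and that one can learn to skip those states.

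Later work has made learning under the all-policy assumption oracle-efficient (Mhammedi, 2025), made it efficient for deterministic dynamics (Ke et al., 2026), and carried it to offline data (Tkachuk et al., 2024; Zheng, 2026). Less is known for smaller sets of policies. Karimi and Tan (2025) prove computational hardness when a given policy class is described. Amortila et al. (2022) need linear values for only one policy, but they query that policy and use resets.

The structural result of Weisz et al. (2023) also shows how strong the all-policy assumption is. Every state in which one *could* make a mistake must be reached with a probability that is linear in the features, even if no sensible policy would ever make that mistake. This is at odds with a common use of RL, which starts from a policy that is already right in most places. We ask whether the learner can also ignore the states where such a reference policy $\pi^0$ is right, without being told which they are.

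| Policies with linear action values | Online sample complexity |
|---|---|
| All | Polynomial (Weisz et al., 2023) |
| Those between $\pi^0$ and $\pi^\star$ | **Polynomial (Theorem 4.1)** |
| $\pi^0$ and $\pi^\star$, where $\pi^0$ errs in at most $d$ states per stage | **Not quasi-polynomial (Theorem 3.5)** |
| $\pi^\star$ | Exponential (Weisz et al., 2021) |

*Table 1: Sample complexity according to the policies that the features describe.*

We show that it can. The features need to describe only the policies obtained from $\pi^0$ by correcting some of its mistakes. In the all-policy setting, our bound is at least as good as that of Weisz et al. (2023) in each of $d$, $H$, $\varepsilon$ and the misspecification. Unlike in policy finetuning (Xie et al., 2021), $\pi^0$ does not have to cover the states visited by an optimal policy.

Section 2 fixes the notation. Section 3 introduces the assumption, describes the MDPs that satisfy it, and states the lower bound. Section 4 presents the algorithm and the main theorem, and Section 5 outlines the proof. Open questions are in Section 6, and full proofs are in the appendices.

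## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$, and let $\mathcal B(L)$ be the Euclidean ball of radius $L\ge1$ in $\mathbb R^d$. The notation $\tilde O$ hides polylogarithmic factors in the problem parameters, including $L$ and the inverse failure probability.

The MDP has disjoint countable state sets $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$ and a finite action set. Transitions lead from each stage to the next. Rewards are nonnegative, and their sum from any state to the end of the episode is at most $1$. A trajectory $\tau$ has states $S_h$, actions $A_h$ and total reward $R(\tau)$. Policies are memoryless and may randomize, and $v^\pi,q^\pi,v^\star,q^\star$ are the usual value functions. An optimal policy is optimal from every state. The learner can only run episodes from $s_1$.

The learner knows a feature map with $\|\varphi(s,a)\|_2\le1$ and a deterministic *reference policy* $\pi^0$. We measure actions against the reference action:
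$$\bar\varphi(s,a)=\varphi(s,a)-\varphi(s,\pi^0(s)),\qquad \bar q^\pi(s,a)=q^\pi(s,a)-q^\pi(s,\pi^0(s)).$$
A state $s$ is a *mistake* if $q^\star(s,\pi^0(s))<v^\star(s)$.

A *score* is a function of the form $U(\tau)=cR(\tau)+\sum_h u(S_h)$ with $u$ bounded. It is *normalized* if $c\ge0$, $u\ge0$ and $c+H\sup u\le1$. Let $D_U(s,a)$ be the change in the expected remaining score when $a$ is played in $s$ in place of $\pi^0(s)$, with $\pi^0$ followed afterwards. Thus $D_R=\bar q^{\pi^0}$, and $|D_U|\le1$ for normalized $U$. Switching from $\pi^0$ to $\pi$ one stage at a time gives the performance difference identity (Kakade and Langford, 2002):
$$\mathbb E_\pi U=\mathbb E_{\pi^0}U+\sum_{h=1}^H\mathbb E_\pi D_U(S_h,A_h).\tag{1}$$
For a signed measure $\nu$ on trajectories, we write $\nu(U)=\int U\,d\nu$.

## 3 From all policies to the policies in between

**Definition 3.1 (Realizable interval).** For a deterministic policy $\pi'$, the *interval* $[\pi^0,\pi']$ consists of the policies that use only the actions $\pi^0(s)$ and $\pi'(s)$ in each state $s$. It is *$\eta$-realizable* if for every $\pi\in[\pi^0,\pi']$ and $h\in[H]$ there is a $\theta_h(\pi)\in\mathcal B(L)$ with
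$$|\bar q^\pi(s,a)-\langle\bar\varphi(s,a),\theta_h(\pi)\rangle|\le\eta\qquad\text{for all }s\in\mathcal S_h\text{ and all actions }a.$$

If all policies have $\eta$-approximately linear action values, then every interval is $2\eta$-realizable, whatever $\pi^0$ is.

**Problem 3.2 (informal).** Suppose that $[\pi^0,\pi^\star]$ is $\eta$-realizable for some unknown optimal policy $\pi^\star$ and a small $\eta$. Find an $\varepsilon$-optimal policy using $\mathrm{poly}(d,H,1/\varepsilon,\log L)$ episodes.

The difference from the all-policy assumption can be exponential. Take a linear MDP and append $k$ stages whose state is the string of actions played in those stages. Let the reference action pay $1/k$ there and a second action pay $0$, and then halve all rewards. One extra feature makes $[\pi^0,\pi^\star]$ realizable, because every policy in it follows $\pi^0$ in the new stages. A general policy, however, can err at any subset of the last $2^{k-1}$ states. The action values at the preceding stage therefore span a space of dimension $2^{k-1}$.

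We will solve a more general problem. A *menu* $\mathfrak m$ assigns to each state a set of actions $\mathfrak m(s)$ containing $\pi^0(s)$. Let $v^{\mathfrak m}$ be the optimal value function when only these actions are allowed. We call $\mathfrak m$ *$\eta$-realizable* if $[\pi^0,\pi^\dagger]$ is $\eta$-realizable for some deterministic optimal policy $\pi^\dagger$ of this restricted MDP. Problem 3.2 is the case where the menu allows every action. The *gain* of the menu is
$$g^\dagger(s)=\bar q^{\pi^\dagger}(s,\pi^\dagger(s))=\max_{a\in\mathfrak m(s)}\bar q^{\pi^\dagger}(s,a)\in[0,1].$$

Part (ii) of the next lemma uses the policy construction from the admissible-realizability lemma of Weisz et al. (2023). The point is that the construction can be carried out inside the interval.

**Lemma 3.3.** Let $\mathfrak m$ be $\eta$-realizable.

(i) The score $Z^\dagger=R+\sum_hg^\dagger(S_h)$ satisfies $D_{Z^\dagger}=\bar q^{\pi^\dagger}$ and $\mathbb E_{\pi^0}Z^\dagger=v^{\mathfrak m}(s_1)$.

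(ii) If $0\le u\le g^\dagger$ and $U=\sum_hu(S_h)$, then for each $h$ there is a $w\in\mathcal B(2HL)$ with $|D_U-\langle\bar\varphi,w\rangle|\le2H\eta$ at stage $h$.

Without misspecification, this gives a complete description of the assumption. Call a function *exactly linear* if at each stage it equals $\langle\bar\varphi,w\rangle$ for some $w\in\mathbb R^d$.

**Proposition 3.4.** Let $\pi^\star$ be a deterministic optimal policy that agrees with $\pi^0$ outside the mistakes. The following are equivalent.

(i) $\bar q^\pi$ is exactly linear for all $\pi\in[\pi^0,\pi^\star]$.

(ii) $\bar q^{\pi^0}$ is exactly linear, and so is $D_{\mathbb I\{s'\text{ is visited}\}}$ for every mistake $s'$.

Both results are proved in Appendix B. When there are few mistakes, one might hope to do without the second half of (ii) and learn the mistakes one by one. This fails, even if $q^\star$ is linear.

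**Theorem 3.5.** Let $H\ge2$, $m=\lceil\log_2H\rceil$ and $d\ge(512H^6)^{2m+2}$. There is a family of MDPs with common features and a common reference policy such that, in each member:

- $q^{\pi^0}$ and $q^\star$ are linear in $\varphi$ at every stage, with parameters in $\mathcal B(\sqrt2)$;
- there are at most $d$ mistakes per stage.

Any algorithm that returns a $1/4$-optimal policy with probability at least $1/2$ in every member needs at least $d^{(H-1)/(8m+8)}$ episodes.

Taking $H=\lfloor\exp(c\sqrt{\log d})\rfloor$ for a small constant $c$ gives a lower bound of $\exp(\exp(\Omega(\sqrt{\log d})))$, which exceeds every quasi-polynomial in $d$ and $H$. The proof, in Appendix E, combines the leaking construction of Wang et al. (2021) with the restriction of low-degree polynomials to random lines (Beaver and Feigenbaum, 1990).

**Our approach.** The states skipped by Weisz et al. (2023) are those whose feature differences are nearly orthogonal to all policy parameters. An ellipsoid describes them, and it can shrink only $\tilde O(d)$ times. The states where $\pi^0$ is right are described by inequalities, and the same dimension count is not available.

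We use instead that gains are nonnegative. Suppose a hypothesis proposes a gain function $g$, fits the data so far, and its policy earns less than it promised. Then this policy collects *less* of $g$ than linear extrapolation from earlier policies predicts. Probability mass can be missing only from states that the earlier policies visit. These states have bounded total mass, so the hypotheses that claim gains there must overlap. We charge the shortfall to all of them, in proportion to their claims. By Lemma 3.3(ii), the charge to the true hypothesis is close to zero on average.

## 4 Algorithm

The algorithm takes a finite family $\mathcal M$ of menus and maintains exponential weights on a finite set $\mathcal F$ of hypotheses. Each round plays a random hypothesis and compares its trajectory with a linear prediction made from fresh episodes of earlier policies. The objects in Algorithm 1 are defined in Sections 4.1–4.3, and its parameters are in Appendix A.

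> **Algorithm 1: SkippyHedge**
>
> 1. Run $\pi^0$ for $n$ episodes. For each $f\in\mathcal F$, let $\hat V_f$ be the average of $Z_f$, and set $W(f)=1$.
> 2. For $t=1,\dots,n$:
>    - (a) Let $p_t\propto W$. Draw $f_t\sim p_t$ and run $\pi_{f_t}$ to get a trajectory $\tau$.
>    - (b) Call the signed simulator on $\tau$ to get weighted trajectories $(z_j,\tau_j)_j$.
>    - (c) For every $f'\in\mathcal F$, multiply $W(f')$ by $\exp\ell_t(f')$, where
>    $$\ell_t(f')=\lambda\hat V_{f'}+U_{f'}(\tau)-\sum_jz_jU_{f'}(\tau_j)+M\sum_j|z_j|U_{f'}(\tau_j)^2 .$$
>    - (d) Refresh each basis whose buffer is full. Set $W(f')=0$ for every $f'$ that fails the consistency check. If all weights are zero, return $\pi^0$.
> 3. Return $\pi_{f_t}$ for a uniformly random $t\in[n]$.

The first term of $\ell_t$ favors optimistic hypotheses, as in Feel-Good Thompson sampling (Zhang, 2022). The next two terms charge the shortfall. The last is a variance bonus in the spirit of Exp3.P (Auer et al., 2002), and it pays for the error of the simulator.

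**Theorem 4.1.** Let $\varepsilon\in(0,1]$, and let $n=\tilde O(d^4H^4(dH+\log|\mathcal M|)/\varepsilon^2)$ be as in Appendix A. In any MDP, SkippyHedge uses
$$\tilde O\big(d^6H^5(dH+\log|\mathcal M|)/\varepsilon^2\big)$$
episodes. Its output $\hat\pi$ satisfies
$$\mathbb E\,v^{\hat\pi}(s_1)\ge v^{\mathfrak m}(s_1)-\varepsilon\qquad\text{for every }(1/n)\text{-realizable }\mathfrak m\in\mathcal M.$$

**Corollary 4.2.**

(i) Suppose $[\pi^0,\pi^\star]$ is $\eta$-realizable for some optimal $\pi^\star$, with $\eta$ below a threshold of order $\varepsilon^2/(d^5H^5)$, up to logarithms. Then $\tilde O(d^7H^6/\varepsilon^2)$ episodes suffice to find an $\varepsilon$-optimal policy with probability $1-\zeta$.

(ii) For any finite class $\Pi$ of deterministic policies, $\tilde O(d^6H^5(dH+\log|\Pi|)/\varepsilon^2)$ episodes suffice to get $\mathbb E\,v^{\hat\pi}(s_1)\ge v^\pi(s_1)-\varepsilon$ for every $\pi\in\Pi$ such that $[\pi^0,\pi]$ is $(1/n)$-realizable.

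Part (ii) assumes nothing about $q^\star$ or about the other members of $\Pi$. In both parts, the learner needs to observe only the total reward of each episode.

Weisz et al. (2023) allow a reward in $[0,1]$ at every step and count steps. On that scale, part (i) uses $\tilde O(d^7H^9/\varepsilon^2)$ steps and tolerates misspecification of order $\varepsilon^2/(d^5H^6)$. Their figures, under the all-policy assumption, are $\tilde O(d^7H^{11}/\varepsilon^2)$ and $\varepsilon^2/(d^6H^8)$.

### 4.1 Hypotheses and test scores

Let $\Theta\subset\mathcal B(L)$ be a $1/(2n)$-net of $\mathcal B(L)$ with $|\Theta|\le(5nL)^d$, and let $\mathcal F=\mathcal M\times\Theta^H$. For $f=(\mathfrak m,\theta_1^f,\dots,\theta_H^f)$ and $s\in\mathcal S_h$, define
$$g_f(s)=\operatorname{clip}_{[0,1]}\Big(\max_{a\in\mathfrak m(s)}\langle\bar\varphi(s,a),\theta^f_h\rangle-\tfrac2n\Big),\qquad Z_f=R+\sum_hg_f(S_h),\qquad V_f=\mathbb E_{\pi^0}Z_f .$$
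The policy $\pi_f$ plays a fixed maximizing action when $g_f(s)>0$, and follows $\pi^0$ otherwise. Hence
$$g_f(s)\le\langle\bar\varphi(s,\pi_f(s)),\theta^f_h\rangle\qquad\text{and}\qquad0\le Z_f\le2H.\tag{2}$$

In round $t$, let $\bar g=\sum_fp_t(f)g_f$. The share of $f'$ in the claim made by $f_t$, and the resulting *test score*, are
$$y_{f'}(s)=\frac{g_{f_t}(s)\,g_{f'}(s)}{\bar g(s)+\rho},\qquad U_{f'}(\tau)=\frac1H\sum_{h=1}^H\log\big(1+\lambda Hy_{f'}(S_h)\big).\tag{3}$$
The denominator resembles the importance weights of Exp4 with implicit exploration (Auer et al., 2002; Neu, 2015), with states in the role of arms.

### 4.2 A signed simulator

The learner cannot return to a state. It can, however, write a feature vector as a linear combination of feature averages from earlier rounds, and then replay those rounds. We choose these averages as in the construction of barycentric spanners (Awerbuch and Kleinberg, 2008). Rare features are expensive to replay, so we keep a separate basis for each level of rarity.

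Let $n=2^K$ and $n_k=n/2^k$. For each stage $h$ and *level* $k\in\{0,\dots,K\}$, we keep a buffer of capacity $n_k$ and a basis $x_1,\dots,x_d$ of $\mathbb R^d$. Each basis vector has a *sampler*, which returns weighted trajectories. Initially the buffers are empty, $x_i=e_i/(nL)$, and the samplers return nothing.

**Serving a trajectory.** On input $\tau$, the simulator first outputs a fresh episode of $\pi^0$ with weight $1$. Then, for each $h$, it takes $X=\bar\varphi(S_h,A_h)$ and tries the levels $k=0,\dots,K$ in order. At level $k$ it writes $X=\sum_ic_ix_i$.

- If $\|c\|_1\le2d$, then $X$ is *served* at level $k$. The sampler of each $x_i$ is called once, and its output is returned with the weights multiplied by $c_i$. No further level is tried.
- Otherwise $X$ is added to the buffer of level $k$, and the next level is tried.

A vector that is served at no level is *lost*, and nothing is output for it.

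**Refreshing a basis.** Suppose buffer $(h,k)$ is full at the end of a round. Let $\mathcal T$ be the set of rounds since it was last emptied, and let $X_t$ be the stage-$h$ vector of round $t$. Each of the $n_k$ buffered vectors has $\|c\|_1>2d$, so for some $i$ the average of $|c_i|$ over the buffer exceeds $2$.

Let $\psi_t(X)\in\{-1,1\}$ be the sign of the $i$th coefficient of $X$ if $X$ would have entered this buffer in round $t$, counting zero as positive. Let $\psi_t(X)=0$ if it would not have entered. We empty the buffer and replace $x_i$ by
$$x=\frac1{n_k}\sum_{t\in\mathcal T}\psi_t(X_t)X_t .$$

One call to the sampler of $x$ makes $2^k$ positive and $2^k$ negative *probes*, all independent. A probe draws $t$ uniformly from $[n]$ and has weight zero if $t\notin\mathcal T$. Otherwise it draws $f\sim p_t$, runs $\pi_f$ until it sees $S_h$, and computes $z=\psi_t(\bar\varphi(S_h,\pi_f(S_h)))$.

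- A positive probe plays $\pi_f(S_h)$, then follows $\pi^0$, and has weight $z$.
- A negative probe follows $\pi^0$ from $S_h$ on, and has weight $-z$.

For one call with output $(z_j,\tau_j)_j$, define $\nu(U)=\mathbb E\sum_jz_jU(\tau_j)$ and $|\nu|(U)=\mathbb E\sum_j|z_j|U(\tau_j)$. Let $\mathbb E_t$ denote expectation given the history before round $t$. By construction, for every nonnegative score $U$,
$$\nu(U)=\frac1{n_k}\sum_{t\in\mathcal T}\mathbb E_t\big[\psi_t(X_t)D_U(S^t_h,A^t_h)\big],\qquad|\nu|(U^2)\ge\frac1{n_k}\sum_{t\in\mathcal T}\mathbb E_t\big[|\psi_t(X_t)|D_U(S^t_h,A^t_h)^2\big].\tag{4}$$
Here the index $i$ is held fixed inside the expectations. The inequality uses Jensen's inequality and $(a-b)^2\le a^2+b^2$ for $a,b\ge0$.

The next lemma, like the other lemmas of this section, is proved in Appendix D.

**Lemma 4.3.** Let $J=\lceil d\log_2(2nL)\rceil$ and $\Gamma=(J+1)(K+1)$. Each basis is refreshed at most $J$ times. At each stage, at most $2(J+1)n_k$ vectors are served at level $k$, and at most $J$ are lost. The algorithm uses at most $9dH\Gamma n$ episodes.

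### 4.3 Checking consistency

When a vector $x$ enters basis $(h,k)$, we call its sampler $n_k$ times and let $\hat\nu$ be the resulting empirical estimate of $\nu$. A hypothesis $f$ *fails the consistency check* if
$$|\langle x,\theta_h^f\rangle-\hat\nu(Z_f)|>3\delta_k .$$

Call a normalized score $U$ *linear* if for each $h$ there is a parameter $w\in\mathcal B(L)$ with $|D_U-\langle\bar\varphi,w\rangle|\le1/n$ at stage $h$. A vector $x$ of basis $(h,k)$ is *good* if:

- **(G1)** $|\nu|(1)\le B$;
- **(G2)** $|\langle x,w\rangle-\nu(U)|\le|\nu|(U^2)+\Lambda/n_k$ for every linear score $U$ and every stage-$h$ parameter $w$ of $U$;
- **(G3)** $|\hat\nu(Z_f)-\nu(Z_f)|\le\delta_k$ for all $f\in\mathcal F$.

The initial vectors are good, with $\nu=|\nu|=\hat\nu=0$. A round is *good* if $\max_f|\hat V_f-V_f|\le\delta_0$ and all vectors created before it are good. This is determined by the history before the round.

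**Lemma 4.4.** With probability at least $1-1/n$, we have $\max_f|\hat V_f-V_f|\le\delta_0$, and every vector that is ever created is good.

From now on, fix a $(1/n)$-realizable menu $\mathfrak m\in\mathcal M$. Let $f^\star$ be the hypothesis with this menu whose parameters are the points of $\Theta$ nearest to $\theta_h(\pi^\dagger)$.

**Lemma 4.5.** We have $g^\dagger-4/n\le g_{f^\star}\le g^\dagger$, and $f^\star$ passes the consistency check of every good vector.

For a vector served at stage $h$ with coefficients $c$, write $\omega_h=\sum_ic_i\nu_i$ and $|\omega_h|=\sum_i|c_i||\nu_i|$. Both are zero for a lost vector.

**Lemma 4.6.** Suppose that the stage-$h$ vector of a good round is served at level $k$. Then:

(i) $|D_U(S_h,A_h)-\omega_h(U)|\le|\omega_h|(U^2)+3d\Lambda/n_k$ for every linear score $U$;

(ii) $\omega_h(Z_{f_t})\ge g_{f_t}(S_h)-8d\delta_k$.

## 5 Proof overview

The proof of Theorem 4.1, given in Appendix C, compares the weight of $f^\star$ with the total weight.

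The test score of $f^\star$ is dominated by a multiple of the true gain, whichever hypothesis is played. It is therefore linear, and the simulator predicts it accurately. So the log-weight of $f^\star$ grows by about $\lambda v^{\mathfrak m}(s_1)$ per round (Lemma C.1).

The shares in (3) average to almost all of $g_{f_t}$. To first order, the logarithm of the total weight thus grows by $\lambda$ times the promised value minus the shortfall. By the consistency check, this is at most about $\lambda v^{\pi_{f_t}}(s_1)$ (Lemma C.2).

The remaining terms involve the ratio $g_{f_t}/(\bar g+\rho)$. This ratio can be large on the trajectory of $\pi_{f_t}$ itself, but the logarithm in (3) ensures that we never have to bound it there. It is integrated only against the simulator's measures. These are dominated by a measure that is fixed before $f_t$ is drawn, and at any fixed state the ratio has mean at most one.

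Since one weight cannot exceed the total, the policies played must have average value close to $v^{\mathfrak m}(s_1)$ or higher.

## 6 Future work

SkippyHedge enumerates a net of exponential size, and we do not know whether Problem 3.2 can be solved in polynomial time. The replayed episodes may have low reward, so our analysis does not give square-root regret. We also do not know whether misspecification of order $\varepsilon$, in place of $\varepsilon^2$, can be tolerated. Theorem 3.5 uses a large action set and falls short of an exponential bound when $H$ is comparable to $d$. Its proof suggests that the exact rate is related to the length of locally decodable codes. Finally, it would be interesting to find a counterpart of the signed simulator for nonlinear function classes.

## A Parameters of Algorithm 1

For $n=2^K$, with $J$ and $\Gamma$ as in Lemma 4.3, define
$$\iota=\log(7dHn^4),\qquad B=8\iota,\qquad\Lambda=\log|\mathcal F|+B+H+9,$$
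$$M=3dHB,\qquad M'=d(K+1)M .$$
Let $n$ be the smallest power of two with
$$n\ge4096\,H^2\Lambda\Gamma MM'/\varepsilon^2 .\tag{5}$$
The right side is polylogarithmic in $n$. Since $\Lambda=\tilde O(dH+\log|\mathcal M|)$, $\Gamma=\tilde O(d)$, $M=\tilde O(dH)$ and $M'=\tilde O(d^2H)$, this $n$ has the order stated in Theorem 4.1. Set
$$\lambda=\frac12\sqrt{\frac{\Lambda\Gamma}{nH^2MM'}},\qquad\rho=8\lambda HM,\qquad\delta_k=4\lambda MH^2B+\frac{\Lambda}{\lambda Mn_k}.$$
We will use the following consequences of these choices:
$$\lambda M\le\frac1{8H},\qquad\delta_k\ge\frac{8HB}n,\qquad\lambda\delta_0\le2\lambda^2H^2M^2+\frac\Lambda n.\tag{6}$$
In particular, $\lambda MR$, $\lambda MZ^\dagger$ and all $\lambda MZ_f$ are normalized. For a $(1/n)$-realizable menu, the first two are linear, with parameters $\lambda M\theta_h(\pi^0)$ and $\lambda M\theta_h(\pi^\dagger)$.

## B Proofs of Lemma 3.3 and Proposition 3.4

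**Proof of Lemma 3.3.** For any policy $\pi$, put $u_\pi(s)=v^\pi(s)-q^\pi(s,\pi^0(s))$. Unrolling $v^\pi(s)=u_\pi(s)+q^\pi(s,\pi^0(s))$ along a trajectory of $\pi^0$ shows that the score $Z=R+\sum_hu_\pi(S_h)$ satisfies
$$D_Z=\bar q^\pi\qquad\text{and}\qquad\mathbb E_{\pi^0}Z=v^\pi(s_1).\tag{7}$$
Since $u_{\pi^\dagger}=g^\dagger$, part (i) follows.

For (ii), fix $l>h$. Let $\pi_l$ follow $\pi^0$ before stage $l$ and $\pi^\dagger$ after it. In $s\in\mathcal S_l$, let it play $\pi^\dagger(s)$ with probability $u(s)/g^\dagger(s)$, where $0/0=0$, and $\pi^0(s)$ otherwise. Let $\pi'_l$ be the same, except that it always follows $\pi^0$ at stage $l$.

Both policies lie in $[\pi^0,\pi^\dagger]$, and $v^{\pi_l}-v^{\pi'_l}=u$ on $\mathcal S_l$. Hence, at stage $h$,
$$D_U=\sum_{l>h}\big(\bar q^{\pi_l}-\bar q^{\pi'_l}\big).\tag{8}$$
Take $w=\sum_{l>h}(\theta_h(\pi_l)-\theta_h(\pi'_l))$. ∎

**Proof of Proposition 3.4.** Use the full menu and $\pi^\dagger=\pi^\star$, so that $g^\dagger$ is positive exactly on the mistakes. If (i) holds, apply (8) to $u=g^\dagger(s')\mathbb I\{\cdot=s'\}$ and divide by $g^\dagger(s')$. This gives (ii).

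Conversely, for $\pi\in[\pi^0,\pi^\star]$ the function $u_\pi$ vanishes outside the mistakes. By (7),
$$\bar q^\pi=\bar q^{\pi^0}+\sum_{s'\text{ a mistake}}u_\pi(s')D_{\mathbb I\{s'\text{ is visited}\}}.$$
The series converges pointwise, and a finite-dimensional space of functions is closed under pointwise limits. ∎

## C Proof of Theorem 4.1

Let $\chi_{th}=3d\Lambda/(Mn_k)$ if the stage-$h$ vector of round $t$ is served at level $k$, and $\chi_{th}=1$ if it is lost. Put $\chi_t=\sum_h\chi_{th}$. By Lemma 4.3, on every run,
$$\sum_t\chi_t\le HJ+H(K+1)\cdot2(J+1)\frac{3d\Lambda}M\le2\Lambda\Gamma.\tag{9}$$

Let $P_0$ be the law of a trajectory of $\pi^0$, and set $\omega=P_0+\sum_h\omega_h$ and $|\omega|=P_0+\sum_h|\omega_h|$. Given the history, $f_t$ and $\tau$, the pairs $(z_j,\tau_j)$ of round $t$ are independent and satisfy $|z_j|\le2d\le M$. Their signed and unsigned mean measures are $\omega$ and $|\omega|$. In a good round, $|\omega|(1)\le1+2dHB\le M$.

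### C.1 The weight of the true hypothesis

**Lemma C.1.** In a good round, $\mathbb E_t\ell_t(f^\star)\ge\lambda v^{\mathfrak m}(s_1)-2\lambda\delta_0-\mathbb E_t\chi_t$.

*Proof.* Condition on $f_t$, which fixes $U=U_{f^\star}=\sum_hu(S_h)$. By (3) and Lemma 4.5,
$$0\le u\le\lambda g_{f^\star}/\rho\le g^\dagger/(8HM).$$
So $MU$ is normalized. By Lemma 3.3(ii), it has parameters of norm at most $L/4$ and error at most $1/(4n)$, so it is linear. Apply Lemma 4.6(i) to $MU$ and divide by $M$ to get
$$D_U(S_h,A_h)-\omega_h(U)+M|\omega_h|(U^2)\ge-\chi_{th}.$$
This also holds for a lost vector, because $|D_U|\le1$. Summing over $h$ and using (1) for $\pi_{f_t}$ gives
$$\mathbb E_t\big[U(\tau)-\omega(U)+M|\omega|(U^2)\big]\ge-\mathbb E_t\chi_t .$$
Finally, Lemma 3.3(i), Lemma 4.5 and (6) give $\hat V_{f^\star}\ge v^{\mathfrak m}(s_1)-4H/n-\delta_0\ge v^{\mathfrak m}(s_1)-2\delta_0$. ∎

### C.2 The total weight

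**Lemma C.2.** In a good round,
$$\mathbb E_t\log\sum_{f'}p_t(f')e^{\ell_t(f')}\le\lambda\,\mathbb E_tv^{\pi_{f_t}}(s_1)+\lambda\delta_0+4\,\mathbb E_t\chi_t+53\lambda^2H^2MM' .$$

*Proof.* Write $f=f_t$, and write $\mathbb E'$ for the average over $f'\sim p_t$. Let $b=g_f/(\bar g+\rho)$, so that $y_{f'}=bg_{f'}$. Let $G$, $C$ and $Y_{f'}$ be the sums of $g_f$, $b$ and $y_{f'}$ along a trajectory.

*Step 1: pointwise bounds.* By $\log(1+x)\le x$ and the concavity of the logarithm,
$$0\le U_{f'}\le\lambda Y_{f'}\le\lambda C\le\frac{\lambda H}\rho=\frac1{8M},\qquad e^{U_{f'}}\le1+\lambda Y_{f'}.\tag{10}$$
At every state, $\mathbb E'y_{f'}=b\bar g=g_f-\rho b$ and $\mathbb E'y_{f'}^2\le b^2\bar g\le b$. Using Cauchy–Schwarz and $\log(1+x)\ge x-x^2$ for $x\ge0$, we obtain
$$\mathbb E'Y_{f'}\le G\le H,\qquad\mathbb E'U_{f'}^2\le\lambda^2HC,\qquad|\mathbb E'U_{f'}-\lambda G|\le(\lambda\rho+\lambda^2H)C\le9\lambda^2HMC.\tag{11}$$

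*Step 2: averaging over the simulator.* Fix $f$, $\tau$ and $f'$, and abbreviate $U=U_{f'}$. For $|z|\le M$, the number $x=-zU+M|z|U^2$ satisfies $|x|\le2|z|U\le1$. Therefore
$$e^x\le1+x+x^2\le1-zU+5M|z|U^2.$$
By independence and (10), the conditional expectation of $e^{\ell_t(f')}$ is at most $(1+\lambda Y_{f'}(\tau))e^{\xi_{f'}}$, where
$$\xi_{f'}=\lambda\hat V_{f'}-\omega(U)+5M|\omega|(U^2).$$
By (2), (6) and (10), $|\xi_{f'}|\le2\lambda H+2|\omega|(U)\le1$. Hence
$$(1+\lambda Y_{f'}(\tau))e^{\xi_{f'}}\le1+\lambda Y_{f'}(\tau)+\xi_{f'}+\xi_{f'}^2+2\lambda Y_{f'}(\tau)|\xi_{f'}|.\tag{12}$$

*Step 3: averaging over $f'$.* Put $\beta=|\omega|(C)$. For every $f'$, we have $|\omega|(U_{f'})\le\lambda\beta$ and $|\omega|(U_{f'})^2\le M|\omega|(U_{f'}^2)$. With (11), this gives
$$\begin{aligned}
\mathbb E'\xi_{f'}&\le\lambda\mathbb E'\hat V_{f'}-\lambda\omega(G)+14\lambda^2HM\beta,\\
\mathbb E'\xi_{f'}^2&\le8\lambda^2H^2+8\lambda^2HM\beta,\\
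2\lambda\,\mathbb E'\big[Y_{f'}(\tau)|\xi_{f'}|\big]&\le4\lambda^2H^2+4\lambda^2H\beta .
\end{aligned}$$

*Step 4: averaging over $f$ and $\tau$.* Let $\mu=P_0+2d\sum|\nu|$, where the sum runs over all current basis vectors of all stages and levels. This measure is determined before $f$ is drawn. It satisfies $|\omega|\le\mu$ and $\mu(1)\le1+2d^2H(K+1)B\le M'$.

At each fixed state, $\mathbb E_tb(s)=\bar g(s)/(\bar g(s)+\rho)\le1$. Thus $\mathbb E_t\beta\le\mathbb E_t\mu(C)\le HM'$. Combining this with (12), $\log x\le x-1$ and $\mathbb E'\hat V_{f'}=\mathbb E_t\hat V_f$, we get
$$\mathbb E_t\log\mathbb E'e^{\ell_t(f')}\le\lambda\,\mathbb E_t\big[\hat V_f+G(\tau)-\omega(G)\big]+38\lambda^2H^2MM'.\tag{13}$$

*Step 5: the first-order term.* We have $G=Z_f-R$ and $P_0(Z_f)=V_f$. Applying (1) to the score $R$ gives
$$\mathbb E_t\big[\hat V_f+G(\tau)-\omega(G)\big]=\mathbb E_t\Big[v^{\pi_f}(s_1)+\hat V_f-V_f+\sum_h\Delta_h\Big],$$
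where
$$\Delta_h=\big(g_f(S_h)-\omega_h(Z_f)\big)+\big(\omega_h(R)-D_R(S_h,A_h)\big).$$

For a lost vector, $\Delta_h\le2$. For a vector served at level $k$, the first bracket is at most $8d\delta_k$ by Lemma 4.6(ii). By Lemma 4.6(i) applied to $\lambda MR$, the second is at most $2dB\lambda M+3d\Lambda/(\lambda Mn_k)\le3d\delta_k$. In both cases,
$$\lambda\Delta_h\le44\lambda^2dBH^2M+4\chi_{th}.$$
Since $M=3dHB$, summing over $h$ gives at most $15\lambda^2H^2M^2+4\chi_t$. Substitute this and $\hat V_f-V_f\le\delta_0$ into (13). ∎

### C.3 Performance guarantee

**Proof of Theorem 4.1.** The number of episodes is bounded by Lemma 4.3 and Appendix A.

Let $T\le n$ be the number of good rounds, which form an initial segment of the run. By Lemma 4.5, $f^\star$ has not been eliminated at the start of any of them. Eliminations only decrease the total weight. Comparing $W(f^\star)$ with the total weight just after step (c) of round $T$ gives
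$$\sum_{t\le T}\ell_t(f^\star)\le\log|\mathcal F|+\sum_{t\le T}\log\sum_{f'}p_t(f')e^{\ell_t(f')}.$$
All terms are bounded, and the event $\{t\le T\}$ is determined before round $t$. Take expectations and apply Lemmas C.1 and C.2, then (6) and (9):
$$\begin{aligned}
\lambda\,\mathbb E\sum_{t\le T}\big(v^{\mathfrak m}(s_1)-v^{\pi_{f_t}}(s_1)\big)&\le\Lambda+3n\lambda\delta_0+10\Lambda\Gamma+53n\lambda^2H^2MM'\\
&\le14\Lambda\Gamma+60n\lambda^2H^2MM'.
\end{aligned}$$
On the event of Lemma 4.4, $T=n$ and the algorithm reaches step 3. The complement has probability at most $1/n$, and values lie in $[0,1]$. So by the choice of $\lambda$ and (5),
$$v^{\mathfrak m}(s_1)-\mathbb E\,v^{\hat\pi}(s_1)\le58H\sqrt{\frac{\Lambda\Gamma MM'}n}+\frac2n\le\varepsilon.\qquad∎$$

**Proof of Corollary 4.2.** For (i), let $\mathcal M$ contain only the full menu, and run the algorithm with accuracy $\varepsilon/4$. By Markov's inequality, the output is $\varepsilon/2$-optimal with probability at least $1/2$. Repeat this $\lceil\log_2(2/\zeta)\rceil$ times. Estimate the value of each output to within $\varepsilon/4$ from $\tilde O(1/\varepsilon^2)$ episodes, with total failure probability $\zeta/2$, and return the output with the best estimate.

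For (ii), use the menus $\mathfrak m_\pi(s)=\{\pi^0(s),\pi(s)\}$ for $\pi\in\Pi$. An optimal policy $\pi^\dagger$ for $\mathfrak m_\pi$ is at least as good as $\pi$, and $[\pi^0,\pi^\dagger]\subseteq[\pi^0,\pi]$. ∎

## D Deferred proofs for Section 4

**Proof of Lemma 4.3.** At a refresh, the $i$th coefficient of the new vector in the old basis exceeds $2$. The absolute determinant of the basis therefore more than doubles. It starts at $(nL)^{-d}$, and it never exceeds $2^d$ because all basis vectors have norm at most $2$. So there are at most $J$ refreshes.

It follows that at most $(J+1)n_k$ vectors ever enter buffer $(h,k)$. A vector served at level $k\ge1$ has entered buffer $(h,k-1)$, which gives the bound $2(J+1)n_k$. For $k=0$ the bound is trivial. Each lost vector causes a refresh at level $K$, since $n_K=1$.

A call at level $k$ takes at most $2^{k+1}$ episodes. For each $(h,k)$, serving vectors thus takes at most $4d(J+1)n$ episodes, and the consistency checks take at most $2Jn$. The rest of the algorithm takes $3n$ episodes. ∎

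**Proof of Lemma 4.4.** Let $(Y_t)$ be an adapted sequence with $|Y_t|\le1$. Then $\mathbb E_te^{\pm Y_t}\le\exp(\pm\mathbb E_tY_t+\mathbb E_tY_t^2)$. By Markov's inequality, for any fixed range of indices and with probability at least $1-2e^{-x}$,
$$\Big|\sum_t(Y_t-\mathbb E_tY_t)\Big|\le\sum_t\mathbb E_tY_t^2+x.\tag{14}$$
For $I_t\in\{0,1\}$, we have $\mathbb E_te^{-I_t}\le\exp(-\mathbb E_tI_t/2)$. In the same way, with probability at least $1-e^{-x}$,
$$\sum_t\mathbb E_tI_t\le2\sum_tI_t+2x.\tag{15}$$

For fixed $(h,k,i)$, the function $\psi_t$ is defined in every round and is determined before that round. Set it to zero if the algorithm has stopped. We apply (14) and (15) to every interval of rounds, which covers the random intervals $\mathcal T$.

*(G1).* Apply (15) with $I_t=|\psi_t(X_t)|$ and $x=\iota$. Since $\sum_{t\in\mathcal T}I_t=n_k$,
$$|\nu|(1)=\frac2{n_k}\sum_{t\in\mathcal T}\mathbb E_tI_t\le4+4\iota\le B.$$

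*(G2).* For every $w'\in\Theta$, apply (14) to $Y_t=\psi_t(X_t)\operatorname{clip}_{[-1,1]}\langle X_t,w'\rangle$ with $x=\iota+\log|\mathcal F|$. Given a linear score $U$ with parameter $w$, choose the nearest $w'$ and put $Y'_t=\psi_t(X_t)D_U(S^t_h,A^t_h)$.

Then $|Y_t-Y'_t|\le2/n$ and $|Y_t^2-Y_t'^2|\le4/n$ for every possible outcome of round $t$. So (14) holds for $Y'_t$ with $x+8$ in place of $x$, simultaneously for all such $U$. Also, $|\sum_{t\in\mathcal T}Y'_t-\sum_{t\in\mathcal T}\psi_t(X_t)\langle X_t,w\rangle|\le1$. Divide by $n_k$, and use (4) and $\iota+\log|\mathcal F|+9\le\Lambda$.

*(G3).* Condition on the history up to the creation of the vector. Apply (14), with the same $x$, to the independent terms $z_j\lambda MZ_f(\tau_j)$ of the $n_k$ calls. Together with (G1), this gives
$$|\hat\nu(Z_f)-\nu(Z_f)|\le\lambda M|\nu|(Z_f^2)+\frac\Lambda{\lambda Mn_k}\le\delta_k.$$
The same argument for the $n$ initial episodes gives $|\hat V_f-V_f|\le\delta_0$.

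There are at most $Hn^3$ choices of a stage, a level and an interval, and at most $Hn^2$ vectors are created. Since $|\Theta|\le|\mathcal F|$, the total failure probability is at most
$$e^{-\iota}\big(Hn^3+2dHn^3+2Hn^2+2\big)\le1/n.\qquad∎$$

**Proof of Lemma 4.5.** Misspecification and rounding each contribute at most $1/n$, so $|\langle\bar\varphi,\theta_h^{f^\star}\rangle-\bar q^{\pi^\dagger}|\le2/n$. Maximizing over the menu, subtracting $2/n$ and clipping proves the first claim. In particular, $|Z_{f^\star}-Z^\dagger|\le4H/n$.

For a good vector $x$, (G1) and (G2) applied to $\lambda MZ^\dagger$ give $|\langle x,\theta_h(\pi^\dagger)\rangle-\nu(Z^\dagger)|\le\delta_k$. With (G3) and (6), we conclude that
$$|\langle x,\theta^{f^\star}_h\rangle-\hat\nu(Z_{f^\star})|\le\frac1n+\delta_k+\frac{4HB}n+\delta_k\le3\delta_k.\qquad∎$$

**Proof of Lemma 4.6.** Write $\bar\varphi(S_h,A_h)=\sum_ic_ix_i$ with $\|c\|_1\le2d$. For (i), $D_U(S_h,A_h)$ is within $1/n$ of $\sum_ic_i\langle x_i,w\rangle$. Apply (G2) to each term, and use $1/n\le\Lambda/n_k$.

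For (ii), $f_t$ has passed all earlier checks. By (G3), $|\langle x_i,\theta^{f_t}_h\rangle-\nu_i(Z_{f_t})|\le4\delta_k$. This holds for the initial vectors too, since the left side is then at most $1/n$. Sum with the coefficients $c_i$ and use (2). ∎

## E Proof of Theorem 3.5

**Polynomials.** By Bertrand's postulate, there is a prime $r$ with $r^{2m+2}\le d\le(2r)^{2m+2}$. Then $r\ge256H^6$. Let $\mathcal P$ be the space of polynomials over $\mathbb F_r$ in $m$ variables with total degree at most $m$. Its dimension $N=\binom{2m}m$ satisfies $H\le N\le4H^2$. Put
$$Q=\frac{r-1}{Nm}\ge2\sqrt r .$$

Since $m<r$, there are points $z_1,\dots,z_N\in\mathbb F_r^m$ such that the values at these points determine a member of $\mathcal P$. For $a\in\mathcal P$, let $e_a\in\mathbb R^{r^{m+1}}$ be the indicator of the graph of $a$, scaled to unit norm. Then $\langle e_a,e_{a'}\rangle$ is the fraction of points at which $a$ and $a'$ agree.

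A *sketch* is a tuple $s=(j,b_1,\dots,b_{j-1},u,P)$, where $j\in[N]$, $b_i\in\mathbb F_r$, $u\in\mathbb F_r^m$, and $P$ is a univariate polynomial of degree at most $m$. A *random sketch of $a$* has independent uniform $j$ and $u$, with $b_i=a(z_i)$ and $P(t)=a(z_j+tu)$.

For $a'\in\mathcal P$, define
$$y_s(a')=\frac1m\,\#\{t\ne0:P(t)=a'(z_j+tu)\}$$
if $a'(z_i)=b_i$ for all $i<j$ and $a'(z_j)\ne P(0)$. Otherwise let $y_s(a')=0$. In the first case, the two univariate polynomials differ at $0$, so they agree at no more than $m$ points. Thus $y_s(a')\in[0,1]$.

Let $s$ be a random sketch of $a\ne a'$. The first case occurs exactly when $j$ is the first index with $a(z_j)\neq a'(z_j)$. For each $t\ne0$, the point $z_j+tu$ is uniform. Therefore
$$\mathbb E\,y_s(a')=Q\langle e_a,e_{a'}\rangle,\qquad\text{and in particular}\qquad Q\langle e_a,e_{a'}\rangle\le1 .\tag{16}$$

**The MDPs.** The actions are the members of $\mathcal P$ and an action *stop*, which $\pi^0$ always plays. Each stage after the first contains a copy of every sketch, a prize state and a sink. We call the sketches and $s_1$ *active*, and set $y_{s_1}\equiv1$. For active $s$ and $a\in\mathcal P$, let
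$$\kappa(s,a)=\frac{1+y_s(a)}{1+Q}\le r^{-1/2},\qquad\varphi(s,a)=\frac{\kappa(s,a)}2\,(1,Qe_a),\qquad\varphi(s,\text{stop})=(\tfrac12,0).$$

In a prize state, *stop* pays $1/(1+Q)$, every other action pays $1$, and the next state is the sink. The sink pays nothing and leads to the sink. In these two states, the feature of an action is $(\text{its reward},0)$. All features have norm at most $1$ and dimension $1+r^{m+1}\le d$, and we pad them with zeros.

The family is indexed by a secret $a^\star\in\mathcal P$. Let $\theta^\star=(1,e_{a^\star})$. At stage $H$, every action pays $\langle\varphi,\theta^\star\rangle$. In an active state $s$ before stage $H$:

- *stop* pays $1/2$ and leads to the sink;
- an action $a\in\mathcal P\setminus\{a^\star\}$ pays nothing, and leads to a random sketch of $a$ with probability $\kappa(s,a)$ and to the sink otherwise;
- the action $a^\star$ pays nothing, and leads to the prize state with probability $(1+y_s(a^\star))/2$ and to the sink otherwise.

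Each episode pays at most one nonzero reward, which is at most $1$.

**Linearity.** We show by backward induction that $q^\star=\langle\varphi,\theta^\star\rangle$. This is immediate at stage $H$, in inactive states, and for *stop*. Suppose it holds at some stage. In an active state of that stage, *stop* has value $1/2$ and $a^\star$ has value $(1+y_s(a^\star))/2$. By (16), every other action has value at most $\kappa(s,a)\le1/2$. Hence
$$v^\star(s)=\frac{1+y_s(a^\star)}2.\tag{17}$$
At the preceding stage, (16) and (17) give $q^\star(s,a)=\kappa(s,a)(1+Q\langle e_a,e_{a^\star}\rangle)/2$ for $a\ne a^\star$. Also, $q^\star(s,a^\star)=(1+y_s(a^\star))/2=\kappa(s,a^\star)(1+Q)/2$. Both expressions equal $\langle\varphi,\theta^\star\rangle$, which completes the induction.

Before stage $H$, we have $q^{\pi^0}(s,a)=\kappa(s,a)/2$ for all active $s$ and all $a\in\mathcal P$, including $a^\star$. So $q^{\pi^0}$ is linear, with parameter $(1,0)$ before stage $H$ and $\theta^\star$ at stage $H$.

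**Number of mistakes.** By (17), a sketch is a mistake only if $y_s(a^\star)>0$. This forces $b_i=a^\star(z_i)$ for all $i<j$, so the sketch is determined by $(j,u,P)$. Counting the prize state, each stage has at most $Nr^{2m+1}+1\le r^{2m+2}\le d$ mistakes.

**Hardness.** Define a null MDP in which no action is treated as the secret and active states at stage $H$ pay nothing. Draw $a^\star$ uniformly from $\mathcal P$. Couple the runs of a $T$-episode algorithm in the null MDP and in the MDP with secret $a^\star$. They coincide unless the null run plays $a^\star$ or reaches an active state at stage $H$.

The null run is independent of $a^\star$ and plays at most $TH$ actions. In each of its episodes, an active state is reached at stage $H$ with probability at most $r^{-(H-1)/2}$.

At $s_1$, the action $a^\star$ has optimal value $1$, and every other action has optimal value at most $1/2$. A $1/4$-optimal policy must therefore play $a^\star$ there with probability at least $1/2$. The output of the null run does so for at most two secrets. The success probability, averaged over $a^\star$, is thus at most
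$$\frac{TH+2}{r^N}+Tr^{-(H-1)/2}\le2Tr^{-(H-1)/2}+\frac1{10}.$$
For this to be at least $1/2$, we need
$$T\ge\tfrac15r^{(H-1)/2}\ge(2r)^{(H-1)/4}\ge d^{(H-1)/(8m+8)}.\qquad∎$$
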